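# Declawing a graph: all facets whose support is Ptolemaic or has a vertex cover of size two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Graph Declawing Problem* (GDP) asks for a smallest set of vertices whose removal leaves no induced $K_{1,3}$. Fragoso, de Sousa Filho and Protti derived facets of the GDP polytope from star, lantern and binary star subgraphs, each of which has at most two centers. We introduce *constellation inequalities*, which allow any number of centers. For every Ptolemaic graph, they induce exactly the nontrivial facets of the polytope and can be separated in polynomial time. Their coefficients can be exponential even on threshold graphs. For an arbitrary graph, we determine all facets whose support graph is Ptolemaic or has a vertex cover of size at most two. In particular, we give necessary and sufficient facet conditions for lantern and binary star inequalities, correcting the published condition for binary stars.

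**Keywords** Graph declawing problem · Claw-free graphs · Ptolemaic graphs · Polyhedral combinatorics

## 1 Introduction

A *claw* is an induced subgraph isomorphic to $K_{1,3}$, and a graph without claws is *claw-free*. In the *Graph Declawing Problem* (GDP), as few vertices as possible must be deleted from a graph $G$ to make it claw-free. The problem is NP-hard by the theorem of Lewis and Yannakakis (1980). Bonomo-Braberman et al. (2020) show that it remains NP-hard on split graphs.

Fragoso et al. (2021) begin the polyhedral study of the GDP. Their main results, Theorems 3–5, provide star, lantern and binary star inequalities, with sufficient conditions for them to induce facets. They give no complete description for any class of graphs. Moreover, lanterns and binary stars contain induced 4-cycles, so on chordal graphs, and in particular on interval graphs, only the star inequalities are available.

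A graph is *Ptolemaic* if it is chordal and has no induced *gem*, that is, no induced four-vertex path with a vertex adjacent to all of it. Equivalently, it is chordal and its connected induced subgraphs preserve distances (Howorka 1981). Forests, block graphs, threshold graphs and trivially perfect graphs are Ptolemaic. We prove the following results.

- **Any number of centers** (Theorems 4 and 5, the main result). In any graph, a nontrivial facet with Ptolemaic support is induced by a *constellation inequality*, whose coefficients are given by an explicit recursion. If $G$ is Ptolemaic, these inequalities and the bounds describe the polytope, and every one of them induces a facet.
- **Two nonadjacent centers** (Theorem 3). If two nonadjacent vertices cover all edges of $G$, the inequalities of Fragoso et al. describe the polytope.
- **Exact facet conditions** (Theorems 1 and 2). Their three families come from one facet-generating operation, and we determine exactly when each inequality induces a facet in an arbitrary graph. Their Theorem 5 misses an exceptional case.

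The closest complete descriptions that we know concern other polytopes. Star-type inequalities and bounds suffice on trees for induced cluster subgraphs (Hosseinian and Butenko 2021) and for induced subgraphs of maximum degree one (Dupont-Bouillard et al. 2025). The latter paper also gives a compact extended formulation for chordal graphs.

Polynomial solvability of the GDP on Ptolemaic graphs is already known, because these graphs have bounded clique-width (Golumbic and Rotics 2000; Courcelle et al. 2000). It is also well known that dynamic programs yield extended formulations (Martin et al. 1990; Kolman et al. 2015). These results do not identify the facets in the original variables, which is our purpose.

Section 2 recalls the polytope. Section 3 treats facets with one or two centers, and Section 4 treats facets with Ptolemaic support. Section 5 deals with separation, and Section 6 concludes.

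## 2 The graph declawing polytope

A vertex set is *claw-free* if it induces a claw-free graph. The *GDP polytope* is

$$P(G)=\operatorname{conv}\{\chi^S : S\subseteq V(G)\text{ is claw-free}\}.$$

It is full-dimensional, and the bounds $0\le x_v\le 1$ induce facets (Fragoso et al. 2021, Theorem 1). All other facets are *nontrivial*.

We write $w(S)=\sum_{v\in S}w_v$, $S+v=S\cup\{v\}$ and $z^+=\max\{z,0\}$. The largest size of an independent subset of $S$ is $\alpha(S)$. The *support graph* of $w^Tx\le b$ is the subgraph induced by $\{v:w_v\ne0\}$. A claw-free set $S$ is *tight* if $w(S)=b$. A valid inequality with $w\neq 0$ and at least one tight set induces a facet if and only if every linear function that is constant on its tight sets is a multiple of $w$.

A vertex $v$ outside the support graph $H$ *blocks* the inequality if $S+v$ contains a claw for every tight $S\subseteq V(H)$. The next lemma is standard for independence systems.

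**Lemma 1**

1. *A nontrivial facet $w^Tx\le b$ has $w\ge0$ and $b>0$. Its support graph is connected and contains a claw.*
2. *A valid inequality with $w\ge0$, $b>0$ and support graph $H$ induces a facet of $P(G)$ if and only if it induces a facet of $P(H)$ and no vertex blocks it.*

*Proof* 1. Every vertex $v$ lies in a tight set, and removing $v$ from that set shows that $w_v\ge0$. Hence $b>0$. If the support graph is disconnected, the inequality is a sum of valid inequalities on its components. If it is claw-free, the inequality follows from the upper bounds.

2. A claw-free set is tight exactly when its trace on $V(H)$ is tight. Thus a facet of $P(G)$ projects onto a facet of $P(H)$. As every vertex lies in a tight set, no vertex blocks it. Conversely, let $u$ be constant on the tight sets. On $V(H)$ it is a multiple of $w$, and for $v\notin V(H)$ two tight sets $S$ and $S+v$ give $u_v=0$. □

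## 3 Facets derived from one or two centers

### 3.1 Attaching a star

The following operation is a simultaneous lifting, in the spirit of Padberg (1973) and Wolsey (1976).

**Definition 1** Let $w^Tx\le b$, with $b>0$, induce a facet of $P(H)$. Obtain $H'$ by adding a vertex $c$ with arbitrary neighbors in $H$, and a set $Q$ of $q\ge1$ vertices adjacent only to $c$. For $t\in\{0,1,2\}$ put

$$b_t=\max\{w(S): S\subseteq V(H),\ S+c\text{ is claw-free},\ \alpha(S\cap N(c))\le t\}.$$

Given $\lambda>0$, let $M$ be the maximum of $b_{2-j}+j\lambda$ over the integers $0\le j\le\min\{2,q\}$. Let $J$ be the set of maximizers.

**Theorem 1** *Consider the inequality*

$$w^Tx+\lambda x(Q)+(b+q\lambda-M)x_c\le b+q\lambda. \tag{1}$$

*Then:*

1. *It is valid for $P(H')$.*
2. *It induces a facet of $P(H')$ if and only if $|J|\ge2$ and, in case $q=2$, also $1\in J$.*

*Proof* 1. Sets avoiding $c$ clearly satisfy (1). For $S\subseteq V(H)$ and $Q'\subseteq Q$, the set $S\cup Q'\cup\{c\}$ is claw-free if and only if $S+c$ is claw-free and $\alpha(S\cap N(c))+|Q'|\le2$. In that case $w(S)+\lambda|Q'|\le M$.

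2. The tight sets avoiding $c$ are the sets $S\cup Q$ with $S$ tight in $H$. A function $u$ that is constant on the tight sets is therefore a multiple of $w$ on $V(H)$. Subtracting a multiple of the left-hand side of (1), we may assume that $u$ vanishes on $V(H)$. Hence (1) induces a facet if and only if the system

$$u_c+u(Q')=u(Q)\qquad(Q'\subseteq Q,\ |Q'|\in J)$$

has only the zero solution.

If $J=\{j\}$, a nonzero solution is $u=1$ on $Q$ and $u_c=q-j$. If $q=2$ and $J=\{0,2\}$, take $u=(1,-1)$ on $Q$ and $u_c=0$. In the remaining cases, either $q=1$ or $J$ contains some $j$ with $0<j<q$, so $u$ is constant on $Q$. Two different members of $J$ then give $u=0$. □

### 3.2 Star, lantern, and binary star inequalities

A *star* consists of a center $c$ and an independent set $I$ of $k\ge3$ neighbors of $c$. Its inequality is

$$x(I)+(k-2)x_c\le k. \tag{2}$$

We write the other two families of Fragoso et al. in a common form.

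**Definition 2** Consider an induced subgraph formed by nonadjacent vertices $c_1,c_2$ and an independent set $I$. The set $I$ is partitioned into $A,R,Q$, of sizes $p,r,q$, and the neighborhoods of $c_1$ and $c_2$ in the subgraph are $A\cup R$ and $R\cup Q$. Assume that $p+r\ge3$ and $q>p$. The subgraph is a *lantern* if $p=0$ and a *binary star* if $p=1$. In both cases its inequality is

$$x(I)+(p+r-2)x_{c_1}+(q-p)x_{c_2}\le p+r+q. \tag{3}$$

In the notation of Fragoso et al., $\ell=p+r$ and $k=r+q$.

**Theorem 2** *Let $G$ be any graph. Inequalities (2) and (3) are valid for $P(G)$, and:*

1. *A star inequality always induces a facet.*
2. *A lantern inequality fails to induce a facet if and only if $q=1$ and some vertex outside the lantern is adjacent to all of $I$ and to neither center.*
3. *A binary star inequality fails to induce a facet if and only if some vertex $v$ outside the binary star satisfies one of the following:*
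   - *(a) $I\subseteq N(v)$;*
   - *(b) $q\ge3$, $N(v)\cap I=Q$ and $c_1\in N(v)$.*

*Proof* Apply Theorem 1 with $\lambda=1$ as follows, where $\ell=p+r$.

| Result | Initial facet | Old neighbors of the new center | $(b_0,b_1,b_2)$ | $J$ |
|---|---|---|---|---|
| star, with $q=k-1$ | $x_v\le1$ | $v$ | $(0,1,1)$ | $\{1,2\}$ |
| lantern | star with $\ell$ leaves | all leaves | $(\ell-2,\ell-1,\ell)$ | all $j$ |
| binary star | star with $\ell$ leaves | all leaves but one | $(\ell-1,\ell,\ell)$ | $\{1,2\}$ |

Thus each inequality is valid and induces a facet for its support graph. By Lemma 1, it remains to find the blocking vertices. Since $I$ is tight, a blocking vertex $v$ has at least three neighbors in $I$.

1. Take neighbors $i,j\in I$ of $v$. The set $\{c,i,j\}$ is tight, and $\{c,i,j,v\}$ contains a 4-cycle, so it is not a claw. Hence no vertex blocks (2).

The tight subsets of the support of (3) are:

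- (T1) $I$;
- (T2) $Q\cup\{c_1,i,j\}$, for distinct $i,j\in A\cup R$;
- (T3) $A\cup\{c_1,c_2,i,j\}$, for distinct $i,j\in R\cup Q$, not both in $R$ if $p=1$.

There are no others, since a claw-free set containing $c_2$ but not $c_1$ has weight at most $q+2$.

2. Let $v$ block. For $i\in R$ and $j\in Q$, set (T3) induces the path $c_1\,i\,c_2\,j$. If $v$ is adjacent to $i$ or $j$, the only possible claw has center $i$ and leaves $c_1,c_2,v$. Such $i,j$ exist, so $v$ is adjacent to neither center. The same claw is then the only possible one for all $i\in R$ and $j\in Q$, so $R\subseteq N(v)$.

If $q\ge2$, adding $v$ to (T3) with $i,j\in Q$ gives maximum degree at most two. Hence $q=1$, and (T2) forces $Q\subseteq N(v)$. Conversely, a vertex with these properties is the center of a claw with (T1) and (T2), and a leaf of a claw with (T3).

3. Let $A=\{a\}$ and let $v$ block. For $i,j\in Q$, set (T3) induces the edge $ac_1$ and the path $i\,c_2\,j$. A claw can arise only if $v$ is adjacent to neither of $i,j$, or to both of them and to at least one of $a,c_1$. So $v$ is adjacent to all of $Q$ or to none of it. In the latter case, $v$ can be added to (T2) with $i,j\in N(v)$. Therefore $Q\subseteq N(v)$, and $v$ is adjacent to $a$ or $c_1$.

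For $i\in R$ and $j\in Q$, set (T3) induces the path $a\,c_1\,i\,c_2\,j$. If $v$ is adjacent to $a$, a claw requires $i\in N(v)$, and we obtain (a). Otherwise $v$ is adjacent to $c_1$, and the only possible claw has center $c_1$ and leaves $a,i,v$. Then $N(v)\cap I=Q$, so $q\ge3$ and (b) holds.

Conversely, every tight set contains three vertices of $I$, so a vertex satisfying (a) blocks. Under (b), $v$ is the center of a claw with (T1) and (T2). With (T3), there is a claw with center $v$ and leaves $c_1,i,j$ if $i,j\in Q$, and one with center $c_1$ and leaves $a,i,v$ if $i\in R$. □

Part 1 and the sufficient condition in part 2 are Theorems 3 and 4 of Fragoso et al. (2021). Case (b) is absent from their Theorem 5. It already occurs on nine vertices, with $r=2$ and $q=3$, where the stronger inequality $x(I)+x_{c_1}+2x_{c_2}+x_v\le6$ is valid.

### 3.3 Graphs with two nonadjacent centers

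**Theorem 3** *If two nonadjacent vertices $c_1,c_2$ cover all edges of $G$, then $P(G)$ is described by the bounds and the star, lantern and binary star inequalities.*

*Proof* Let $x$ satisfy these inequalities. By symmetry, assume $x_{c_1}\ge x_{c_2}$, and put $\beta=x_{c_2}$ and $\gamma=x_{c_1}-x_{c_2}$. We may ignore isolated vertices other than $c_1,c_2$. Partition the set $I$ of non-centers into $A,R,Q$, now of arbitrary sizes, with $N(c_1)=A\cup R$ and $N(c_2)=R\cup Q$. Define

$$d_v=(x_v+x_{c_1}-1)^+\quad(v\in A\cup R),\qquad d_v=(x_v+x_{c_2}-1)^+\quad(v\in Q).$$

Then $d_v\le\beta+\gamma$ on $A\cup R$ and $d_v\le\beta$ on $Q$.

A star inequality with leaf set $W$ reads $\sum_{v\in W}(x_v+x_c-1)\le2x_c$. For $|W|\le2$ this follows from the bounds. Hence

$$d(A\cup R)\le2\beta+2\gamma,\qquad \sum_{v\in R}(d_v-\gamma)^++d(Q)\le2\beta. \tag{4}$$

We also have

$$\sum_{v\in A\cup R}(d_v-\gamma)^+\le2\beta,\qquad \sum_{v\in A\cup R}(d_v-\beta)^+\le2\gamma. \tag{5}$$

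Each of these is clear if at most two terms are positive, and otherwise follows from the first part of (4). Next we show that

$$\sum_{v\in A}(d_v-\beta)^++d(R)+d(Q)\le2\beta+2\gamma. \tag{6}$$

Let $p,r,q$ count the positive terms indexed by $A,R,Q$, respectively.

- If $p\ge2$ or $q\le p$, then $d(Q)\le p\beta$, and the first part of (4) gives (6).
- If $p+r\le2$, bound each positive term of $A$ by $\gamma$ and each positive term of $R$ by $\gamma+(d_v-\gamma)^+$. The second part of (4) gives (6).
- Otherwise, (6) is inequality (3) for the vertices with positive terms.

Consider the vectors $y$ on $A\cup R$ satisfying

$$(d_v-\gamma)^+\le y_v\le\min\{d_v,\beta\},\qquad y(R)+d(Q)\le2\beta.$$

They form a nonempty polytope by (4). On it, the minimum of $y(A\cup R)$ is at most $2\beta$ by (5). The maximum is

$$\sum_{v\in A}\min\{d_v,\beta\}+\min\Big\{\sum_{v\in R}\min\{d_v,\beta\},\ 2\beta-d(Q)\Big\},$$

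which is at least $d(A\cup R)-2\gamma$ by (5) and (6). Using (4) again, we can choose $y$ with

$$d(A\cup R)-2\gamma\le y(A\cup R)\le2\beta.$$

Put $z=d-y$ on $A\cup R$, and put $y_v=d_v$ and $z_v=\gamma$ on $Q$. Then $z\in\gamma P_1$ and $y\in\beta P_2$, where

$$P_1=\{\xi\in[0,1]^I:\xi(A\cup R)\le2\},\qquad P_2=\{\xi\in P_1:\xi(R\cup Q)\le2\}.$$

Both polytopes are integral, since they are defined by interval matrices. Their vertices give claw-free sets when $\{c_1\}$ and $\{c_1,c_2\}$, respectively, are added. The set $I$ is also claw-free, and $x_v\le(1-\beta-\gamma)+z_v+y_v$ on $I$. Thus $x$ is dominated by a point of $P(G)$, and so $x\in P(G)$. □

## 4 Facets derived from Ptolemaic graphs

### 4.1 Constellation inequalities

In this section $H$ is a connected Ptolemaic graph that is not complete. Let $D$ be the digraph whose *nodes* are the nonempty intersections of one or more maximal cliques of $H$. It has an arc $XY$ when $X\subsetneq Y$ and no node lies strictly between them. Uehara and Uno (2009) prove that a graph is Ptolemaic if and only if the underlying graph of this diagram is a forest. Since $H$ is connected, $D$ is an oriented tree.

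The sinks of $D$ are the maximal cliques. At least two arcs leave every other node, since it is the intersection of the sinks containing it. A node is *inner* if it is neither a source nor a sink. The smallest node containing a vertex $v$ *owns* $v$. We write $O_X$ for the set of vertices owned by $X$, and call $X$ *vacant* if $O_X=\emptyset$.

Deleting an arc $a=XY$ splits $D$ into a *tail side* and a *head side*. Let $V_a$ be the set of vertices owned on the head side. Let $U_Y$ be the union of the maximal cliques containing $Y$, and put $F_a=U_Y\setminus X$. Note that $F_a\supseteq Y\setminus X\ne\emptyset$.

**Lemma 2**

1. *A node $Y$ is the disjoint union of $O_Y$ and the tails of its entering arcs.*
2. *The set $U_X$ is the union of $X$ and the sets $F_a$ with $a$ leaving $X$. Each vertex of $X$ is adjacent to all other vertices of $U_X$, and $N[v]=U_X$ for $v\in O_X$.*
3. *For $a=XY$, we have $F_a\subseteq V_a$. The edges with exactly one end in $V_a$ are precisely the pairs between $X$ and $F_a$. In particular, for different arcs leaving $X$, the sets $F_a$ are disjoint and no edge joins them.*

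*Proof* A vertex lies in $Y$ exactly when a directed path leads from its owner to $Y$. This path is unique, which proves part 1. Part 2 follows from the definitions.

For part 3, no node on the tail side meets $V_a$. If a node on the head side contains a vertex $v\notin V_a$, the path from the owner of $v$ uses $a$. Then $v\in X$ and the node contains $Y$. Apply these two facts to the maximal cliques. □

**Definition 3** Suppose that every node owns at most one vertex and that every sink $K$ owns a vertex $s_K$. For each inner node, select one entering arc and call it *main*. Declare some main arcs *leading*, at most one leaving each node. A node is *led* if a leading arc leaves it. These choices form a *constellation* on $H$ if:

- (C1) the main arc entering a vacant node is leading if and only if that node is led;
- (C2) if exactly two arcs leave a node that owns a vertex, at least one of them is main;
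- (C3) if exactly two arcs leave a source, at least one of them is leading or is a main arc entering a vacant node.

To define the coefficients, give each sink $K$ a number $B_K>0$, and put $B_X=\sum_{K\supseteq X}B_K$. Define pairs $(h,g)$ recursively, beginning with $h_K=g_K=0$ at the sinks. For an arc $a$ entering $Y$, let

$$(h_a,g_a)=\begin{cases}(B_Y,\,0)&\text{if $a$ is not main},\\ (B_Y-g_Y,\,g_Y)&\text{if $a$ is main and $Y$ owns a vertex},\\ (h_Y,\,g_Y)&\text{if $a$ is main and $Y$ is vacant}.\end{cases} \tag{7}$$

The *list* of a non-sink $X$ consists of the numbers $h_a$ and $g_a$ for all arcs $a$ leaving $X$. Let $h_X\ge g_X$ be its two largest entries, counted with multiplicity. We require the following *balance condition*:

> At each non-sink $X$, the numbers $h_a$ of the nonleading arcs leaving $X$ are all equal. If a leading arc leaves $X$, its number $g_a$ has the same value.

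By induction from the sinks, all pairs satisfy $h\ge g\ge0$, and $h+g\le B_Y$ holds at each node $Y$ and on its entering arcs. Also $h_a>0$ on all arcs, and $g_a>0$ exactly on the main arcs. The common value in the balance condition is $g_X$. We have $h_X=h_a$ if $a$ is a leading arc leaving $X$, and $h_X=g_X$ if $X$ is not led.

The balance condition has a solution, unique up to a common positive factor. To see this, insert the nodes one at a time, each after the heads of its leaving arcs. When $X$ is inserted, these heads lie in different components of the current forest. The condition at $X$ determines uniquely the relative scales of those components.

The *constellation inequality* is

$$\sum_{v\in V(H)}w_vx_v\le\sum_{K\text{ sink}}B_K,\qquad\text{where } w_v=B_X-h_X-g_X\ \text{ for } v\in O_X. \tag{8}$$

All its coefficients are positive. Indeed, $w_{s_K}=B_K$. At any other node $X$ that owns a vertex, (C2) gives at least three positive list entries, and the entries add up to at most $B_X$. For a star, (8) is (2).

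**Theorem 4** *Let $H$ be a connected, noncomplete Ptolemaic induced subgraph of an arbitrary graph $G$. Then:*

1. *Every constellation inequality on $H$ is valid for $P(G)$.*
2. *Every constellation inequality on $H$ induces a facet of $P(H)$.*
3. *Every facet of $P(G)$ with support graph $H$ is induced by a constellation inequality on $H$.*
4. *If $v\notin V(H)$ and $G[V(H)+v]$ is Ptolemaic, then $v$ blocks no constellation inequality on $H$.*

The four parts are proved in Sections 4.2–4.5. At a node $X$, the symbols $\sum_{\rm in}$ and $\sum_{\rm out}$ denote sums over its entering and leaving arcs.

### 4.2 Validity

A *labeling* consists of a set $S\subseteq V(H)$ and labels $t_a\in\{0,1,2,\infty\}$ on the arcs. The label $t_a$ will bound $\alpha(S\cap F_a)$. The *configuration* at $X$ consists of $S\cap O_X$ and the labels of the incident arcs. Let $\nu_X$ be the number of entering arcs with a finite label, increased by one if $S$ meets $O_X$. The configuration is *feasible* if:

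- (L1) when $\nu_X\ge1$, the sum $\sum_{\rm out}t_a$ is at most 2 and at most the label of every entering arc;
- (L2) when $\nu_X\ge2$, no entering arc has label 0.

A labeling is feasible if all its configurations are.

**Lemma 3** *A set $S$ is claw-free if and only if it is the set of a feasible labeling.*

*Proof* Let $S$ be claw-free. Put $t_a=\alpha(S\cap F_a)$ if $S$ meets the tail of $a$, and $t_a=\infty$ otherwise. Then $\nu_X\ge1$ exactly when $S$ meets $X$. In this case Lemma 2 gives

$$\sum_{\rm out}t_a=\alpha\big(S\cap(U_X\setminus X)\big)\le2.$$

An entering arc $a'=ZX$ has $F_{a'}\supseteq U_X\setminus X$, which completes (L1). If $t_{a'}$ is finite and $\nu_X\ge2$, then $S$ meets $X\setminus Z\subseteq F_{a'}$. This gives (L2).

Conversely, take a feasible labeling. Applying (L1) along directed paths shows that $\nu_X\ge1$ whenever $S$ meets $X$. We prove $\alpha(S\cap F_a)\le t_a$ by induction from the sinks. Let $a=XY$ have a finite label. An independent subset of $S\cap F_a$ that avoids $Y$ has size at most $t_a$, by induction and (L1). One that meets $Y\setminus X$ is a single vertex. In that case $\nu_Y\ge2$, so $t_a\ge1$.

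Finally, for $v\in S\cap O_X$ we obtain $\alpha(S\cap N(v))\le\max\{1,\sum_{\rm out}t_a\}\le2$. □

Next we describe certificates of validity. Take numbers $\pi_a(0)\ge\pi_a(1)\ge\pi_a(2)\ge\pi_a(\infty)=0$ on the arcs and $B_K\ge0$ on the sinks. For $t\in\{0,1,2\}$, put $\pi_K(t)=B_K$ at a sink, and at any other node put

$$\pi_X(t)=\min\Big\{\sum_{\rm out}\pi_a(t_a):\sum_{\rm out}t_a\le t\Big\}.$$

These numbers form a *price system* for $(w,b)$ if $\sum_KB_K=b$ and, at every node $X$,

$$\pi_a(0)\le\pi_X(0)\quad(a\text{ entering }X),\qquad w(O_X)+\sum_{\rm in}\pi_a(t)\le\pi_X(t)\quad(t=1,2). \tag{9}$$

The proof of the next lemma uses the standard reparametrization of a dynamic program on a tree; see, for example, Wainwright et al. (2005).

**Lemma 4** *For $w\ge0$, the inequality $w^Tx\le b$ is valid for $P(H)$ if and only if $(w,b)$ has a price system.*

*Proof* Given a price system, put $\kappa_K=B_K$ at sinks and $\kappa_X=0$ elsewhere. We claim that every feasible configuration satisfies

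$$w(S\cap O_X)+\sum_{\rm in}\pi_a(t_a)\le\sum_{\rm out}\pi_a(t_a)+\kappa_X. \tag{10}$$

If $\nu_X=0$, the left side is zero. Otherwise let $\tau=\sum_{\rm out}t_a\le2$. The right side is at least $\pi_X(\tau)$. If an entering arc has label 0, then it gives the only term on the left and $\tau=0$, so (9) applies. If not, all entering labels are at least $t=\max\{1,\tau\}$, and the left side is at most $\pi_X(t)\le\pi_X(\tau)$. This proves (10). Summing over all nodes gives $w(S)\le b$.

For the converse, we may assume that $b$ is the maximum weight of a claw-free set, since a surplus can be added to any $B_K$. Root $D$ at some node. Let $M_a(t)$ be the maximum weight of a feasible labeling of the side of $a$ away from the root, subject to $t_a=t$. Such a labeling exists: take $S=\emptyset$, give label 0 to the arcs that follow $a$ on directed paths, and give label $\infty$ to the other arcs.

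Raising an entering label or lowering a leaving label preserves feasibility at a node. So $M_a$ is nondecreasing if it refers to a head side, and nonincreasing if it refers to a tail side. Hence $\pi_a(t)=|M_a(t)-M_a(\infty)|$ is nonincreasing in $t$.

If $a$ joins $X$ to its parent, put $\kappa_X=M_a(\infty)-\sum_{a'}M_{a'}(\infty)$, where $a'$ runs over the arcs joining $X$ to its children. At the root, use $b$ in place of $M_a$. Every feasible configuration at $X$ satisfies

$$w(S\cap O_X)+\sum_{a'}M_{a'}(t_{a'})\le M_a(t_a),$$

and this is (10). Also $\sum_X\kappa_X=b$. The empty configuration with all labels $\infty$ shows that $\kappa_X\ge0$.

For each non-sink $X$, choose a directed path to a sink $K$. Add $\kappa_X$ to $\pi_a(0),\pi_a(1),\pi_a(2)$ on this path and to $\kappa_K$, and then replace $\kappa_X$ by zero. This preserves (10), because either the left side is zero or all leaving labels are finite. Finally put $B_K=\kappa_K$.

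Apply (10) with one entering label 0, the others $\infty$, $S\cap O_X=\emptyset$ and all leaving labels 0. Then apply it with all entering labels $t\in\{1,2\}$, $O_X\subseteq S$ and any leaving labels of sum at most $t$. This gives (9). □

An *exact system* consists of weights $w\ge0$ and nonnegative triples $(h,g,e)$ on the nodes and arcs, with the following properties.

- (E1) A sink $K$ has the triple $(0,0,B_K)$.
- (E2) At a non-sink $X$, the numbers $h_X\ge g_X$ are the two largest entries of its list. The number $e_X$ is the sum of the remaining entries plus $\sum_{\rm out}e_a$.
- (E3) At every node, $e_X=w(O_X)+\sum_{\rm in}e_a$. Unless $X$ is a source, $g_X=\sum_{\rm in}g_a$. Every entering arc satisfies $h_a+g_a+e_a=h_X+g_X+e_X$.

We call the terms $w_v$ and $e_a$ in (E3) the *shares* of $e_X$, and the terms $g_a$ the shares of $g_X$. In an exact system $h_X+g_X+e_X=B_X$, and an arc $a$ entering $X$ satisfies

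$$h_a-g_a=(h_X-g_X)+2(g_X-g_a)+(e_X-e_a). \tag{11}$$

In particular $h_a\ge g_a$. Consequently, if the prices on the arcs are defined by

$$\pi(2)=e,\qquad\pi(1)=e+g,\qquad\pi(0)=e+g+h, \tag{12}$$

then (12) also holds at the nodes, and (E3) implies (9). Every exact system therefore gives a valid inequality with $b=\sum_KB_K$.

*Proof of Theorem 4, part 1* Complete each pair $(h,g)$ at a node $Y$, or on an arc entering $Y$, by $e=B_Y-h-g$. By (7) and (8), the result is an exact system. □

### 4.3 Constellations induce facets

*Proof of Theorem 4, part 2* Fix a constellation, with the prices (12). Call an arc $a$ leaving $X$ *strong* if it is leading, or if $X$ is not led and $a$ is a main arc entering a vacant node. By (C1) and the balance condition, a strong arc has $(h_a,g_a)=(h_X,g_X)$.

The following configurations are *regular*. Entering labels that are not specified are $\infty$, and leaving labels that are not specified are 0.

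- (R∞) $X$ is not a sink, $S\cap O_X=\emptyset$, and all incident labels are $\infty$.
- (Rs) $X$ is a sink, $O_X\subseteq S$, and each entering label is 1 or $\infty$.
- (R0) $S\cap O_X=\emptyset$, and one entering arc has label 0.
- (R1) $X$ is inner and $O_X\subseteq S$. The main entering arc has label 1, and each other entering label is 1 or $\infty$. One leaving arc has label 1; it is the leading arc if $X$ is led.
- (R2) $X$ is not a sink and $O_X\subseteq S$. The main entering arc, if there is one, has label 2; it may instead have label $\infty$ if $X$ owns a vertex. Either one strong leaving arc has label 2, or two leaving arcs have label 1, one of them being the leading arc if $X$ is led.

These configurations are feasible and satisfy (10) with equality. In the order listed, both sides equal $0$, $B_X$, $B_X$, $B_X-h_X$ and $B_X-h_X-g_X$. Thus a *regular labeling*, meaning one whose configurations are all regular, has a tight set.

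*Claim 1. The head side of an arc $a$ has a regular labeling with any prescribed $t_a\in\{0,1,\infty\}$, and with $t_a=2$ if $a$ is main. The tail side has one with any prescribed $t_a\in\{1,\infty\}$, and with $t_a=2$ if $a$ is leading.*

We use induction on the number of nodes of the side. At the head of $a$, use (R∞) or (Rs) for label $\infty$, (R0) for label 0, (R1) or (Rs) for label 1, and (R2) for label 2.

At the tail $X$, use (R∞) for label $\infty$. For a finite label, use (R1) if $X$ is vacant and not led. Otherwise use (R2), with all entering labels $\infty$ if $X$ owns a vertex. If $X$ is vacant and led, the entering arc with label 2 is leading by (C1). In every case, the induction hypothesis applies to the far side of each other incident arc. This proves Claim 1.

It follows that all configurations (R∞), (Rs) and (R1) occur in regular labelings of $D$. So does every configuration (R2) in which all entering labels are $\infty$, or in which $X$ is vacant and led.

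Let $u$ be constant on the tight sets. Two regular labelings with the same label on $a$ can exchange their head sides. Hence $u(S\cap V_a)$ depends only on $t_a$; denote it by $W_a(t_a)$. For the labels that occur, put $\varphi_a(t)=W_a(\infty)-W_a(t)$.

Split $u(S)$ into the contribution of $O_X$ and those of the components of $D-X$. Comparison with the regular labeling whose labels are all $\infty$ gives

$$u(S\cap O_X)+\sum_{\rm in}\varphi_a(t_a)=\begin{cases}\sum_{\rm out}\varphi_a(t_a)&\text{if $X$ is not a sink},\\ u(O_X)&\text{if $X$ is a sink},\end{cases} \tag{13}$$

for every configuration that occurs.

Insert the nodes one at a time, as in Section 4.1. We show that each component of the current forest has a multiplier $\mu$ with two properties: $u=\mu w$ on the vertices owned by its nodes, and $\varphi_a=\mu\pi_a$ on all arcs entering its nodes.

For a new sink $K$, put $\mu=u_{s_K}/B_K$. For a new non-sink $X$, let $\mu_a$ be the multiplier at the head of the leaving arc $a$. These multipliers agree, as we see by comparing (13) for configurations that differ only on leaving arcs.

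- Suppose that $X$ is led or is a source, and has a strong leaving arc $a$. In (R2), compare $t_a=2$ with $t_a=t_{a'}=1$. This gives $\mu_ag_a=\mu_{a'}h_{a'}$ for every other leaving arc $a'$.
- Suppose that $X$ is inner and not led. The configurations (R1) give $\mu_ah_a=\mu_{a'}h_{a'}$ for all leaving arcs $a,a'$.
- Suppose that $X$ is a source without a strong leaving arc. By (C3), at least three arcs leave it. The pairs allowed in (R2) again give $\mu_ah_a=\mu_{a'}h_{a'}$.

In each equation, both factors $g$ or $h$ equal $g_X>0$. So the multipliers have a common value $\mu$.

For sinks and non-sinks alike, (13) and equality in (10) now give

$$(u-\mu w)(S\cap O_X)+\sum_{\rm in}(\varphi_a-\mu\pi_a)(t_a)=0.$$

If $X$ owns a vertex, take (R2) or (Rs) with all entering labels $\infty$ to obtain $u=\mu w$ on $O_X$. An entering label 0 or 2 is always the only finite entering label, so $\varphi_a=\mu\pi_a$ for these labels whenever they occur. For label 1, use (Rs) at a sink. At an inner node use (R1), first with the main arc alone and then with one further entering arc. This completes the induction.

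Since $D$ is connected, $u$ is a multiple of $w$. □

### 4.4 There are no other facets

*Proof of Theorem 4, part 3* By Lemma 1, the given inequality $w^Tx\le b$ induces a facet of $P(H)$, and $w>0$ on $V(H)$. Its price systems form a nonempty polytope, since (9) is a system of linear conditions and bounds every price by $b$. Choose a vertex $\sigma$ of this polytope that maximizes the sum of all arc prices.

**Step 0: $\sigma$ is an exact system.** Raising a price on an arc does not violate (9) at its tail. At a non-source $X$, maximality therefore gives $\pi_a(0)=\pi_X(0)$ for each entering arc.

If the constraint for $t=1$ were slack, an entering arc would have $\pi_a(1)<\pi_X(1)\le\pi_a(0)$, and $\pi_a(1)$ could be raised. So it is tight. If the constraint for $t=2$ were slack, some entering arc would then have $\pi_a(2)<\pi_a(1)$, and $\pi_a(2)$ could be raised. At a source the constraint for $t=2$ is also tight, since otherwise Lemma 4 would allow us to increase a coefficient of the facet.

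Define triples by (12). The equalities just proved give (E3), and (E1) is clear. Induction from the sinks, using (11), gives $h\ge g$ everywhere and (E2).

**Perturbations.** A *perturbation* of an exact system for $(w,b)$ is a family of exact systems, indexed by $\varepsilon$ near 0 and equal to the given one at 0, in which the weights and the right-hand side are affine in $\varepsilon$. The facet inequality is the average of the valid inequalities at $\varepsilon$ and $-\varepsilon$. Hence:

- (P1) In a perturbation, the inequality remains a multiple of $w^Tx\le b$.
- (P2) If all entries of a perturbation of $\sigma$ are affine in $\varepsilon$, the whole system remains a multiple of $\sigma$.

For (P2), divide the systems at $\pm\varepsilon$ by the multiples in (P1). This expresses the vertex $\sigma$ as a convex combination, with positive coefficients, of two price systems for $(w,b)$.

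A change of a triple is *admissible* if it is affine in $\varepsilon$ and each of $h-g$, $g$, $e$ that is initially zero remains zero. To *scale the branch* of an arc $a$ is to multiply its triple, and all triples and weights on its head side, by a common factor. When $a$ leaves $X$, we write $h'\ge g'$ for the two largest list entries contributed by the other arcs leaving $X$.

*Claim 2. In any exact system:*

- *(i) an admissible change at a node extends to the vertices it owns, its entering arcs and their tail sides;*
- *(ii) an admissible change on an arc extends to its tail side.*

*The extensions are affine in $\varepsilon$ and satisfy (E1)–(E3) on the parts to which they extend.*

For (i), keep every share at the same fraction of $e_X$ or $g_X$, with zero shares remaining zero. By (11), the resulting changes on the entering arcs are admissible. Apply (ii) to them.

For (ii), let $a$ leave $X$. Scale the branches of all other arcs leaving $X$ by

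$$\begin{cases}h_a(\varepsilon)/h_a&\text{if } h_a=h'>0\ \text{ or }\ h'>h_a=g'>0,\\ g_a(\varepsilon)/g_a&\text{if } h_a>g_a=h'>0,\\ 1&\text{otherwise}.\end{cases} \tag{14}$$

The pair $(h_X,g_X)$ equals $(h_a,h_a)$ if $h_a=h'$. It equals $(h_a,\max\{g_a,h'\})$ if $h_a>h'$, and $(h',\max\{h_a,g'\})$ if $h_a<h'$. For small $\varepsilon$, rule (14) preserves the applicable case and any tie inside its maximum. Zero entries remain zero, and the equalities $h_a=g_a$ and $h'=g'$ persist if they hold. The change at $X$ is thus admissible, and we apply (i). The recursion passes to ever smaller sides, so Claim 2 follows.

**Step 1: balance.** Let $a$ leave $X$, and scale only the branch of $a$ by $1+\varepsilon$. The resulting change at $X$ cannot be admissible. Otherwise Claim 2 would give a perturbation that scales the weights in $V_a$ and fixes those in another branch, contrary to (P1).

The change is admissible if $h_a=0$, if $h_a<g_X$, or if $h_a>h'$ and $g_a\ne h'$. Therefore $h_a>0$ and $h_a\ge g_X$ for every leaving arc, and $h_a>h'$ implies $g_a=h'$.

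At most one leaving arc has $h_a>g_X$. Call it *leading*; it satisfies $g_a=g_X$. Every other leaving arc has $h_a=g_X>0$. This is the balance condition.

**Step 2: each of $e_X$ and $g_X$ has at most one positive share.** Otherwise transfer $\varepsilon$ from one positive share to another, adjusting the numbers $h_a$ so that each triple keeps its sum. By (11), the arcs involved have $h_a>g_a$, so their changes are admissible. Claim 2 then yields a perturbation that contradicts (P2).

It follows that a node owns at most one vertex. If it owns one, all its entering arcs have $e_a=0$. Every arc entering a sink $K$ has $B_K-e_a=h_a>0$. So $B_K$ is positive and its positive share belongs to no arc, which means that $K$ owns a vertex. At an inner node $Y$ we have $g_Y>0$; call the entering arc that receives $g_Y$ *main*. Leading arcs are main, because they have $g_a>0$.

**Step 3: at a vacant node $Y$, the main arc also receives $e_Y$.** Suppose instead that a non-main arc $a=XY$ has $e_a=e_Y>0$. Let $a'$ be the main arc entering $Y$. Move a small $\delta>0$ from $e_a$ to $e_{a'}$, and from $g_{a'}$ to $g_a$. This preserves $h_a$ and $h_{a'}$. By Step 1, the two largest entries at each of the two tails are positive and are attained by entries of type $h$. Hence the triples of the tails do not change.

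We now have an exact system for $(w,b)$ in which $e_Y$ has two positive shares. Transfer $\varepsilon$ between them as in Step 2. The arc $a$ is not leading, so the first case of (14) applies, and the other branches at $X$ are scaled by $h_a(\varepsilon)/h_a\ne1$. The weights in the branches leaving $Y$ stay fixed. This contradicts (P1).

Steps 2 and 3 establish (7) and (8).

**Step 4: conditions (C1)–(C3).** If (C2) failed at $X$, the vertex owned by $X$ would have weight zero.

Suppose that (C3) fails at a source $X$. Both leaving arcs then have $h_a=g_X>g_a$. For a non-main arc this holds because $g_a=0$, and for a main arc entering a node that owns a vertex it follows from (11). Scale one of the two branches by $1+\varepsilon$. The two numbers $h_a$ remain the largest entries, in some order. So $e_X$, which is the weight of the vertex owned by $X$, is affine in $\varepsilon$. This perturbation contradicts (P1).

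For (C1), let $a=XY$ be the main arc entering a vacant node $Y$. It has the same triple as $Y$. If $a$ is leading, then $h_Y>g_Y$, so $Y$ is led.

Conversely, suppose that $Y$ is led and $a$ is not leading. Then $g_a<h_a=g_X$. Also $e_Y>0$, because the list of $Y$ has at least three positive entries. Scale the branch of one nonleading arc leaving $Y$ by $1+\varepsilon$. Then $h_Y$ stays fixed, $B_Y$ is affine in $\varepsilon$, and $g_Y$ is continuous in $\varepsilon$.

Give $a$ the provisional triple $(h_a,\,g_a,\,B_Y(\varepsilon)-h_a-g_a)$, and give the other arcs entering $Y$ the triple $(B_Y(\varepsilon),0,0)$. These changes are admissible, so Claim 2 extends them to the tail sides. Now replace the provisional triple of $a$ by the new triple of $Y$. This keeps $h_a$ and $g_a+e_a$, and $g_a$ stays below $g_X$, so the triple of $X$ is unaffected. We obtain a perturbation that scales one branch at $Y$ and fixes another, contrary to (P1).

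Hence $w^Tx\le b$ is a constellation inequality. □

### 4.5 Vertices outside the support

*Proof of Theorem 4, part 4* Let $N$ be the set of neighbors of $v$ in $H$, and let $\mathcal K$ be the set of sinks $K$ with $s_K\in N$. The vertices $s_K$ form a tight independent set, to which $v$ can be added if $|\mathcal K|\le2$. So assume $|\mathcal K|\ge3$.

Any two nonadjacent vertices of $N$ have a common neighbor in $H$, because the connected subgraph $H$ preserves distances. All their common neighbors in $H$ belong to $N$, by chordality. In particular, the cliques in $\mathcal K$ intersect pairwise. The nodes contained in a given sink form a subtree of $D$. By the Helly property of subtrees, $X=\bigcap\mathcal K$ is nonempty. It is therefore a node, and $X\subseteq N$.

Let $\mathcal A$ be the set of arcs $a$ leaving $X$ with $F_a\cap N\ne\emptyset$. Each $K\in\mathcal K$ lies in $X\cup F_a$ for some $a\in\mathcal A$. Since $X$ is the intersection of these cliques, $|\mathcal A|\ge2$. We claim that

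$$N=X\cup\bigcup_{a\in\mathcal A}F_a. \tag{15}$$

Suppose that $F_a\not\subseteq N$ for some $a\in\mathcal A$. The graph $H[F_a]$ is connected by Lemma 2, so it has an edge $yy'$ with $y\in N$ and $y'\notin N$. Take $y''\in N\cap F_{a'}$ for another $a'\in\mathcal A$. The path $y'\,y\,v\,y''$ and a vertex of $X$ form a gem, a contradiction.

Next suppose that some $y\in N$ lies outside the right side of (15), and take $K\in\mathcal K$. Then $y$ is not adjacent to $s_K$, so they have a common neighbor $z\in N$. A maximal clique $K'$ containing $y$ and $z$ is not in $\mathcal K$. The path $s_{K'}\,y\,v\,s_K$ and $z$ form a gem. This proves (15).

By Claim 1, there is a regular labeling with $t_a=1$ for some $a\in\mathcal A$. Let $S$ be its tight set. Following finite labels backwards from $a$ yields a vertex $c\in S\cap X$. Following labels 1 forwards yields a vertex $s=s_K\in S\cap F_a$, all of whose neighbors in $H$ lie in $N$.

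Suppose that $S+v$ contains a claw. If its center is $v$, its leaves lie in $U_X\setminus X$, and $c$ can replace $v$. Otherwise $v$ is a leaf, the center $y$ is in $N$, and the other two leaves are outside $N$. If $y\in X$, then $s$ can replace $v$. If $y\in F_{a'}$ with $a'\in\mathcal A$, Lemma 2 places the other two leaves in $V_{a'}\setminus F_{a'}$, and $c$ can replace $v$. In each case $S$ contains a claw, a contradiction. □

### 4.6 Formulation for the GDP

**Theorem 5**

1. *If $G$ is Ptolemaic, then $P(G)$ is described by the bounds and the constellation inequalities on induced subgraphs of $G$. Every one of these inequalities induces a facet.*
2. *Let $G$ be any graph. The nontrivial facets of $P(G)$ whose support graph is Ptolemaic or has a vertex cover of size at most two are exactly those induced by the constellation, lantern and binary star inequalities that no vertex blocks.*

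*Proof* Part 1, and part 2 for Ptolemaic supports, follow from Lemma 1 and Theorem 4. A graph whose edges are covered by one vertex, or by two adjacent vertices, has no induced cycle of length at least four and no gem. It is therefore Ptolemaic. For a cover by two nonadjacent vertices, use Lemma 1 and Theorems 2 and 3, recalling that star inequalities are constellation inequalities. □

**Example 1 (block graphs).** Here $D$ has no inner nodes, and hence no main arcs. The nontrivial facets correspond to the connected, noncomplete induced subgraphs in which each block $K$ has exactly one vertex $s_K$ that is not a cut vertex, and each cut vertex $c$ lies in $d_c\ge3$ blocks. For such a subgraph with $m$ blocks, the facet is

$$\sum_Kx_{s_K}+\sum_c(d_c-2)x_c\le m.$$

In a forest these subgraphs are stars, so the star inequalities and the bounds suffice.

**Example 2 (exponential coefficients).** For $m\ge2$, take a clique $\{c_1,\dots,c_m\}$ and an independent set $\{s_{-1},s_0,\dots,s_m\}$, with $c_i$ adjacent to $s_j$ exactly when $j\le i$. This is a threshold graph, hence an interval graph, on $2m+2$ vertices.

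Its non-sinks are $X_i=\{c_i,\dots,c_m\}$, and the main arcs are $X_iX_{i-1}$. Declare only $X_mX_{m-1}$ leading. Let $f_1=f_2=1,f_3=2,\dots$ be the Fibonacci numbers. By (7) and the balance condition, the arc entering $X_i$ has the pair $(f_{i+2},f_{i+1})$. We obtain the facet

$$x_{s_{-1}}+x_{s_0}+\sum_{i=1}^{m-1}\big(f_{i+1}x_{s_i}+f_ix_{c_i}\big)+f_m(x_{s_m}+x_{c_m})\le f_{m+2}+f_m.$$

The ratio between its largest and smallest coefficients is $f_m$, which is exponential in the number of vertices. In (2) and (3), this ratio is smaller than the number of vertices.

## 5 Separation of constellation inequalities

**Theorem 6** *Given a Ptolemaic graph $G$ and a rational point $x^*\in[0,1]^{V(G)}$, one can find a violated constellation inequality, or conclude that $x^*\in P(G)$, in polynomial time.*

*Proof* It suffices to treat a noncomplete component $H$, say with $n$ vertices. Its tree $D$ can be constructed in polynomial time (Uehara and Uno 2009). At most $n$ nodes are sinks, because $H$ is chordal, and at most $n$ nodes own a vertex. All other nodes have degree at least three, and all leaves are sinks. So $D$ has $O(n)$ nodes.

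Maximize $w^Tx^*$ over all $w\ge0$ and all price systems for $(w,1)$. Writing out the minima in (9) gives a linear program with $O(n)$ variables and $O(n^2)$ constraints. By Lemmas 1 and 4, its optimum is at most 1 exactly when $x^*\in P(H)$.

If the optimum exceeds 1, solve $n$ further linear programs to find the lexicographically largest optimal $w$. This is a vertex of the polytope of nonnegative $w$ for which $w^Tx\le1$ is valid. It is coordinatewise maximal there, since $x^*\ge0$. By linear programming duality, each point of that polytope is dominated by a convex combination of the facet normals with right-hand side 1. Hence $w$ is one of those normals. Its facet is violated, so it is nontrivial, and Theorem 5 applies. □

## 6 Conclusions

We have determined all facets of the GDP polytope whose support graph is Ptolemaic or has a vertex cover of size at most two. This gives complete linear descriptions for both classes of graphs, and exact facet conditions for the three families of Fragoso et al. (2021).

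Polynomial-time separation over $P(G)$ cannot extend to all chordal graphs unless P = NP, since the GDP is NP-hard on split graphs. Constellation inequalities are nevertheless valid in every graph containing their support as an induced subgraph. Unlike lantern and binary star inequalities, they occur in interval graphs. We have not tested their effect in a Branch-and-Cut algorithm.
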